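# An Exponential Lower Bound on the Training Time of a Neural Actor-Critic Method for Hamilton–Jacobi–Bellman PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the infinite-width actor-critic flow of Cohen, Hebner, Jiang and Sirignano as the state dimension $d$ grows. Our example is a linear-quadratic regulator on the unit ball, taken from their benchmark family with uncontrolled noise. Its Hamiltonian is strongly convex, its optimal control is $-\kappa x$, and the optimum is the only classical fixed point of the flow. We assume uniform sampling, standard Gaussian inner weights, constant learning rates with a fixed ratio, and an activation such as $\tanh$. For fixed $\kappa\neq1$ and large $d$, we prove that on every polynomial time scale the actor settles within $O(1/d)$, in $L^2$, of the control $-\min(\kappa,2-\kappa)x$. Thus the method learns the optimal gain when $\kappa<1$ and a wrong gain when $\kappa>1$. For $\kappa>3/2$, the wrong gain persists until time $e^{cd}$, by which point the PDE residual and the gradient of the Hamiltonian are exponentially small in $L^2$. The failure occurs even if the critic starts at the exact value function.

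## 1 Introduction

### 1.1 Stochastic control and the actor-critic flow

Consider a diffusion with controlled drift $b(x,u)$ and volatility $\Phi(x,u)$, stopped when it leaves a bounded domain $\Omega\subset\mathbb R^d$. Let $r$ be the running cost, $g$ the exit cost and $\gamma\ge0$ the discount rate. Set

$$H(u,Q)=b\cdot\nabla Q+\tfrac12\operatorname{Tr}(\Phi\Phi^\top\operatorname{Hess}Q)+r,\qquad \mathcal L^uQ=H(u,Q)-\gamma Q .$$

The Hamilton–Jacobi–Bellman (HJB) equation for the value function $V$ is $\inf_u\mathcal L^uV=0$ in $\Omega$, with $V=g$ on $\partial\Omega$.

Cohen, Hebner, Jiang and Sirignano [1] solve this equation with two shallow networks. The actor $U$ descends the integral of the Hamiltonian against a sampling measure $\mu$. The critic is $Q=\bar g+\eta Z$, where $\bar g$ extends $g$, $\eta$ vanishes on the boundary, and the network $Z$ follows the biased gradient of [2]. For bounded coefficients, they prove that as the widths tend to infinity the training dynamics converge to

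$$\dot Q_t=\omega_t\,\eta\,\mathcal A(\eta\,\mathcal L^{U_t}Q_t),\qquad \dot U_t=-\alpha_t\,\mathcal A\,\partial_uH(U_t,Q_t),\qquad (Q_0,U_0)=(\bar g,0). \tag{1}$$

Here $\alpha_t,\omega_t$ are learning rates, and $\mathcal A$ is the integral operator on $L^2(\mu)$ with the neural tangent kernel

$$A(x,x')=\mathbb E\big[\sigma(w\cdot x+b)\sigma(w\cdot x'+b)+\varsigma^2\sigma'(w\cdot x+b)\sigma'(w\cdot x'+b)(x\cdot x'+1)\big].$$

In this formula $\sigma$ is the activation, $(w,b)$ are the initial inner weights, and $\varsigma^2$ is the variance of an initial output weight. They also prove that every classical fixed point of (1) is optimal, provided that stationary points of $H(\cdot,Q)$ are minimizers.

### 1.2 Challenges in high dimensions

The method is intended for large $d$, and [1] reports accurate solutions of a regulator problem on the ball in 200 dimensions. It is natural to ask whether the fixed-point guarantee can be improved to convergence in time polynomial in $d$. We show that it cannot, even with a strongly convex Hamiltonian and a quadratic value function.

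Almost all of the volume of a high-dimensional ball lies within distance $O(1/d)$ of its boundary. In that layer the value of the critic is pinned by the factor $\eta$, and the HJB equation is, to leading order, a quadratic equation for the normal derivative. The correct root is determined by the interior of the ball, which has exponentially small mass. The flow selects a root by a different rule: it takes the one under which the controlled state moves outward.

### 1.3 Features of this paper

Under the assumptions of Section 3.1, we prove the following for large $d$.

- **A sharp threshold.** For $\kappa\ne1$, on every polynomial time scale the flow learns the gain $\min(\kappa,2-\kappa)$, where $\kappa$ is the optimal gain (Theorem 3.3).
- **An exponential lower bound.** For $\kappa>3/2$, the actor error is bounded below by a constant until time $e^{cd}$ (Theorem 3.4 and Corollary 4.1).
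- **Failure with small losses.** For $\kappa>3/2$, the training residuals decay almost like $1/t$ between times $d^2$ and $e^{cd}$. The relative error of the critic is $O(d^{-2})$ throughout that period.

## 2 Review of Related Results

### 2.1 Convergence in fixed dimension

Cohen, Jiang and Sirignano [2] prove ergodic convergence of the biased-gradient flow for strongly monotone operators. Sirignano, Spiliopoulos and Cohen [3] prove convergence of the least-squares flow for a class of semilinear equations. These results concern a fixed dimension.

### 2.2 Small residuals and spurious solutions

Wang, Li, He and Wang [4] construct, for a high-dimensional HJB equation, functions with arbitrarily small $L^2$ residual that are far from the solution. Their theorem does not address whether training reaches such functions. You, Molu and Abraham [5] point out that a deterministic regulator has several Riccati solutions, which may share their Dirichlet data on a sphere. They observe numerically that training can select a wrong one.

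These are the closest precedents for our example. In our problem the noise makes the classical solution unique. We prove that the training trajectory nevertheless selects a spurious approximate solution, identify it, and bound from below how long it persists. We are not aware of an earlier dimension-dependent lower bound for (1).

### 2.3 Other obstructions, and tools

Biased gradients can diverge under off-policy sampling [6], whereas the losses in our example become small. Training can also be slow because the target is hard to approximate [7], whereas our targets are polynomials of degree one and two.

Our proofs borrow three known ideas. Smooth kernels on small sets are approximately diagonalized by orthogonal polynomials [8]. Truncating an analytic expansion at an order inversely proportional to the small parameter leaves an exponentially small error [9]. Time-weighted energy estimates turn integrated bounds into bounds at each time [10].

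## 3 Our Example and its Analysis

### 3.1 The control problem

Fix $\kappa>0$ and $\gamma\ge0$. Let $\Omega$ be the unit ball, let actions range over $\mathbb R^d$, and set

$$dX_\tau=u\,d\tau+\sqrt{2/d}\,dW_\tau,\qquad r(x,u)=\tfrac12|u|^2+\tfrac12(\kappa^2+\gamma\kappa)|x|^2-\kappa,\qquad g=\tfrac\kappa2 . \tag{2}$$

Then $\partial_uH(u,Q)=u+\nabla Q$. Put

$$V(x)=\tfrac\kappa2|x|^2,\qquad u^*(x)=-\kappa x .$$

One checks that $\mathcal L^uV=\frac12|u-u^*|^2$. For a bounded feedback $u$ the exit time $\tau_\Omega$ has finite mean, so Itô's formula shows that its cost $V^u$ satisfies

$$V^u(x)-V(x)=\tfrac12\,\mathbb E_x\int_0^{\tau_\Omega}e^{-\gamma\tau}|u-u^*|^2(X_\tau)\,d\tau . \tag{3}$$

Hence $V$ is the value function over bounded feedbacks and $u^*$ is optimal. The verification argument of [1] shows that $(V,u^*)$ is the only classical fixed point of (1).

On all of $\mathbb R^d$, the optimally controlled state has stationary second moment $1/\kappa$. For large $d$, the condition $\kappa>1$ therefore says that the domain contains the bulk of this stationary law.

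**Assumption 3.1 (Networks).** The inner weights $w\sim N(0,I_d)$ and $b\sim N(0,1)$ are independent, and $\varsigma>0$. The activation $\sigma\in C_b^4(\mathbb R)$ satisfies

$$\sigma'(x)=\int_0^\infty\cos(\zeta x)\,\varpi(\zeta)\,d\zeta,$$

where $\varpi$ is integrable and $\varpi(\zeta)\ge ce^{-C\zeta^2}$ for some $c,C>0$.

This holds for $\tanh$, with $\varpi(\zeta)=\zeta/\sinh(\pi\zeta/2)$, and also for the logistic sigmoid, $\operatorname{erf}$ and $\arctan$.

**Assumption 3.2 (Training).** The measure $\mu$ is the uniform probability measure on $\Omega$, and $\eta=1-|x|^2$. The initial critic is $\bar g=\frac\kappa2-\frac\lambda2\eta$ for a fixed $\lambda\le\kappa$. The learning rates are $\alpha_t=\alpha d$ and $\omega_t=\omega d/4$ for fixed $\alpha,\omega>0$.

The choice $\lambda=0$ gives the constant extension of $g$, while $\lambda=\kappa$ gives $Q_0=V$. The factor $d$ only sets the unit of time: with rates of order one, all times below are multiplied by $d$.

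Both assumptions are in force from now on. Write

$$m=|1-\kappa|,\qquad \kappa_\star=1-m=\min(\kappa,2-\kappa),$$

and

$$J(Q,U)=\|\mathcal L^UQ\|_{L^2(\mu)}^2+\|\partial_uH(U,Q)\|^2_{L^2(\mu)} .$$

The first term of $J$ is the critic loss of [1]. The second is twice the excess of the actor loss over its minimum for the current critic.

### 3.2 Polynomial training times

**Theorem 3.3 (Sharp threshold).** *Let $\kappa\ne1$ and $k\ge1$. There are $c,C>0$ such that, for all sufficiently large $d$, the flow (1) exists on $[0,d^k]$ and satisfies there*

$$\|U_t+\kappa_\star x\|_{L^2(\mu)}+\|\nabla Q_t-\kappa_\star x\|_{L^2(\mu)}\le C(e^{-ct}+d^{-1}). \tag{4}$$

*For $|x|^2\ge\frac12$, it also satisfies*

$$|U_t(x)+\kappa_\star x|+|\nabla Q_t(x)-\kappa_\star x|\le C\big(e^{-ct}+d^{-1}+1-|x|^2\big). \tag{5}$$

*Moreover, $\int_0^{d^k}J(Q_t,U_t)\,dt\le C$. If $\kappa<1$, then also $\int_0^{d^k}\|U_t-u^*\|^2_{L^2(\mu)}\,dt\le C$.*

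*Proof.* See Section 5.

The source of the threshold is a planar system. On the unit sphere, write $\nabla Q_t=(1-P_t)x$ and $U_t=-(1-Y_t)x$. Then $Y_t$ is the drift of $\frac12|X|^2$ at the boundary under the current actor. We will show that, up to errors of order $1/d$,

$$\dot P=\omega'\Big(\frac{Y^2+m^2}{2}-PY\Big),\qquad \dot Y=\alpha'(P-Y), \tag{6}$$

for positive constants $\alpha',\omega'$. This is a continuous version of Heron's iteration for the square root of $m^2=(1-\kappa)^2$, and it returns the positive root. The optimal control corresponds to $Y=1-\kappa$, which is the negative root when $\kappa>1$.

### 3.3 Exponential training times

**Theorem 3.4 (Exponential persistence).** *Let $|\kappa-1|>\frac12$ and $\vartheta\in(0,1)$. There are $c,C,\delta>0$ such that, for all sufficiently large $d$, the flow (1) exists on $[0,e^{cd}]$. On this interval (4) holds, and (5) holds for $|x|^2\ge1-\delta$. Moreover,*

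$$J(Q_t,U_t)\le t^{-\vartheta}\qquad\text{for } d^2\le t\le e^{cd}.$$

*Proof.* See Section 5.

## 4 Consequences for Numerical Benchmarks

We now express the theorems through the relative errors used in [1]. All norms in this section are those of $L^2(\mu)$.

**Corollary 4.1 (Lower bound on training time).** *Let $\kappa>1$. Take $T_d=d^k$ for any fixed $k\ge1$ or, if $\kappa>\frac32$, take $T_d=e^{cd}$ from Theorem 3.4. There are $c',\delta'>0$ such that the following hold for large $d$.*

1. *For every $t\in[0,T_d]$, we have $\|U_t-u^*\|\ge c'$.*
2. *Uniformly for $t\in[d,T_d]$,*
$$\frac{\|U_t-u^*\|^2}{\|u^*\|^2}=\frac{4(\kappa-1)^2}{\kappa^2}+O(d^{-1}),\qquad \frac{\|Q_t-V\|^2}{\|V\|^2}=O(d^{-2}).$$
3. *For $t\in[d,T_d]$ and $|x|^2=1-\delta'$, the learned control has excess cost $V^{U_t}(x)-V(x)\ge c'$.*

*Proof.* See Section 5.

For example, when $\kappa=3$ the optimal control is $-3x$ and the flow learns $+x$. The relative error of the actor rises from $1$ to approximately $16/9$, while $J$ becomes exponentially small.

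**Remark 4.2 (The hypotheses of [1], and finite widths).** The coefficients in (2) are unbounded in the action, but this is inessential. Fix $d$, and choose $K$ larger than $\kappa$ and $\sup_{t\le T_d}\|U_t\|_\infty$. Let $S:\mathbb R^d\to B(0,2K)$ be a diffeomorphism with bounded first and second derivatives that is the identity on $B(0,K)$. Replace $u$ by $S(u)$ in (2).

This changes neither $V$, nor $u^*$, nor the flow on $[0,T_d]$. The new coefficients are bounded with two bounded derivatives in $u$. A stationary point of the new Hamiltonian has $S(u)=-\nabla Q$, so it is a minimizer. The hypotheses of both main theorems of [1] are therefore met. In particular, [1, Theorem 3.10] states that the width-$N$ networks, trained by the clipped gradient flow, satisfy $\mathbb E[\|Q^N_t-Q_t\|_{H^2}+\|U_t^N-U_t\|]\to0$ for each fixed $d$ and $t$. Sufficiently wide networks thus inherit the actor error.

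**Remark 4.3 (Scope).** After its HJB equation is multiplied by $d$, problem (2) is the regulator of [1, Section 4.1] and [11] with

$$\epsilon=0,\quad R=1,\quad \xi=d,\quad q=d/2,\quad p=d(\kappa^2+\gamma\kappa)/2,$$

and discount rate $\gamma d$. The experiments in [1] use controlled noise, other parameter values and the Adam optimizer, so our results do not contradict them.

We do not treat $\kappa=1$, other sampling measures, or times beyond $e^{cd}$. For $1<\kappa\le\frac32$ our lower bound is superpolynomial, and we do not prove an exponential one.

## 5 Proofs of Results

Throughout, $\kappa\neq1$ and $d$ is large. The constants $c,C>0$ may change from line to line. They depend on the fixed data in Section 3.1 but never on $d$ or $t$. They do not depend on the truncation order $n$ unless we say so. A subscript, as in $C_M$, records an additional dependence.

### 5.1 Radial coordinates

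Set

$$h=2/d,\qquad y=|x|^2,\qquad z=1-y,\qquad s=z/h .$$

A *profile* is a function of $|x|$, viewed as a function of $z$ or $s$. Its value at $0$ is its value on the unit sphere. Primes on profiles denote $\partial_s=h\partial_z$.

Under $\mu$, the variable $s$ has density $\rho=y^{1/h-1}$ on $[0,1/h]$. We have $\rho\le e^{-s/2}$ everywhere, $y\rho\ge e^{-2s}$ for $z\le\frac12$, and $\mu(z>\delta)=(1-\delta)^{d/2}$. Each fixed moment of $\rho$ is within $O(h)$ of that of $e^{-s}$.

Write $\|\cdot\|_\rho$ and $\|\cdot\|_{y\rho}$ for the weighted $L^2(ds)$ norms. Since $(y\rho)'=-\rho$, integration by parts and the Cauchy–Schwarz inequality give Hardy's inequality:

$$\|G\|_\rho^2=2\int GG'\,y\rho\le4\|G'\|^2_{y\rho}\qquad\text{if }G(0)=0. \tag{7}$$

The reproducing kernel Hilbert space $\mathcal H$ of $A$ consists of the functions

$$Z(x)=\mathbb E\big[\Theta_1\sigma(w\cdot x+b)+\varsigma\,\sigma'(w\cdot x+b)(\Theta_2+\Theta_3\cdot x)\big], \tag{8}$$

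where $\Theta=\Theta(w,b)$ is square integrable. The squared norm is the least possible value of $\mathbb E|\Theta|^2$, and $\langle\mathcal Aq,Z\rangle_{\mathcal H}=\int qZ\,d\mu$.

Let $\mathcal H_0$ be the radial subspace of $\mathcal H$, with norm $\|\cdot\|_0$. Let $\mathcal H_1$ be the space of profiles $a$ with $ax\in\mathcal H^d$, normed by $\|a\|_1^2=d^{-1}\sum_i\|ax_i\|^2_{\mathcal H}$. To each $v=(f,a)\in\mathbb H:=\mathcal H_0\times\mathcal H_1$ we associate

$$F=s(\lambda+f),\qquad Q=\tfrac\kappa2-F/d,\qquad U=-ax .$$

Then $\nabla Q=F'x$ and $d^{-1}\Delta Q=F'-yF''$. The residual $\mathcal R=\mathcal L^UQ$ is therefore

$$\mathcal R=F'-yF''-yaF'+\tfrac12ya^2+\tfrac12\kappa^2y-\kappa+\tfrac{\gamma h}2(F-\kappa s), \tag{9}$$

and $J(v)=\|\mathcal R\|_\rho^2+\|a-F'\|_{y\rho}^2$.

Differentiating (8) gives $|Z|+|\partial_eZ|+|\partial_e^2Z|\le C\|Z\|_{\mathcal H}$ for every unit vector $e$. Hence, on the whole ball,

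$$|f|+\sqrt y\,|(sf)'|\le C\|f\|_0,\qquad \sqrt y\,|a|\le C\sqrt d\,\|a\|_1,\qquad |\mathcal R|\le Cd\,(1+\|v\|_{\mathbb H})^2. \tag{10}$$

The kernel is rotation invariant, so (1) becomes $v_0=0$ and

$$\langle\dot f,\phi\rangle_0=-\omega\int s\phi\,\mathcal R\,\rho,\qquad \langle\dot a,\psi\rangle_1=-\alpha\int(a-F')\psi\,y\rho\qquad\text{for all }(\phi,\psi)\in\mathbb H. \tag{11}$$

This is an ODE with a continuous polynomial vector field on $\mathbb H$. Its solution is smooth and continues for as long as its norm stays bounded. It is the solution of (1), by local uniqueness in $C^2\times C^0$.

Given another state $\hat v=(\hat f,\hat a)$, we write $v-\hat v=(\phi,\psi)$ and $G=s\phi$. Then

$$\mathcal R-\hat{\mathcal R}=(1-ya)G'-yG''+\tfrac{\gamma h}2G+y(\hat a-\hat F')\psi+\tfrac12y\psi^2 . \tag{12}$$

Finally, put $\varepsilon_n=(hn)^n$ for $n\ge1$. The bounds $\rho\le e^{-s/2}$ and $e^{-d/4}\le(8n/d)^{2n}$ give

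$$\|z^n\|_\rho^2+d^2\,2^{-d/2}\le C^n\varepsilon_n^2 . \tag{13}$$

### 5.2 Preliminary lemmas

**Lemma 5.1 (Regularity of profiles).** *For $i\in\{0,1\}$, $q\in\mathcal H_i$, $0\le z\le\frac12$ and $0\le j\le d/5$,*

$$|\partial_z^jq|\le C^{j+1}j!\,\|q\|_i .$$

*Proof.* Let $e=w/|w|$ and $N=(d-3)/2$. If $x$ is uniform on the sphere $|x|^2=y$, then $\zeta=e\cdot x$ has density

$$p_y(\zeta)=c_d\,y^{-1/2}(1-\zeta^2/y)_+^N,\qquad c_d\le\sqrt d .$$

Moreover,

$$\mathbb E[x\mid\zeta]=\zeta e,\qquad \mathbb E[xx^\top\mid\zeta]=\zeta^2ee^\top+\frac{y-\zeta^2}{d-1}(I-ee^\top).$$

For $i=0$, average (8) over this sphere. For $i=1$, apply (8) to each component of $qx$, take the inner product with $x$, and then average. In that case $\Theta_1,\Theta_2$ are vectors, $\Theta_3$ is a matrix, and $\mathbb E|\Theta|^2=d\|q\|_1^2$. We also have $|\operatorname{Tr}(\Theta_3(I-ee^\top))|\le\sqrt d\,|\Theta_3|$, where $|\Theta_3|$ is the Frobenius norm. In both cases we obtain

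$$y^iq=\int_{-1}^1\big(g_1(\zeta)+y\,g_2(\zeta)\big)p_y(\zeta)\,d\zeta,\qquad |g_1|+|g_2|\le C(1+\sqrt d\,|\zeta|)\|q\|_i,$$

with $g_1,g_2$ independent of $y$.

For $\upsilon\ge1$ and $j\le N/2$,

$$\big|\partial_\upsilon^j(1-\upsilon\zeta^2)_+^N\big|\le(N\zeta^2)^je^{-N\zeta^2/2}\le4^jj!\,e^{-N\zeta^2/4}.$$

Thus $q$ is a sum of at most two terms $\upsilon^{\beta}\Gamma(\upsilon)$, where $\upsilon=1/(1-z)$, $\beta\in\{\frac12,\frac32\}$, and $|\Gamma^{(j)}|\le C4^jj!\|q\|_i$ for $j\le N/2$.

To compute derivatives of these orders at a point, we may replace $\Gamma$ by its Taylor polynomial of degree $\lfloor N/2\rfloor$ there. That polynomial is bounded by $C\|q\|_i$ on a complex disc of radius $1/8$. Cauchy's estimates in $z$ finish the proof, since $d/5\le N/2$. ∎

**Lemma 5.2 (Prescribed Taylor coefficients).** *For $n\ge1$ and $\mathbf p\in\mathbb R^{n+1}$, there is $q\in\mathcal H_0\cap\mathcal H_1$ with*

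$$q=\sum_{j=0}^np_jz^j+O(z^{n+1}),\qquad \|q\|_0+\|q\|_1\le C^n|\mathbf p|.$$

*Proof.* Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and set

$$q_i(x)=\mathbb E\Big[\frac{\mathrm{He}_{2i}(b)}{(-2)^i\,i!}\,\sigma'(w\cdot x+b)\Big].$$

The first factor has second moment $\binom{2i}{i}4^{-i}\le1$. Using it as $\Theta_2$, or as one coordinate of $\Theta_3$, in (8) shows that $\|q_i\|_0,\|q_i\|_1\le1/\varsigma$.

Assumption 3.1 and the substitution $\theta=\zeta^2/2$ give

$$q_i=\int_0^\infty\frac{\theta^i}{i!}\,e^{\theta z}\,\mathsf m(\theta)\,d\theta,\qquad \mathsf m(\theta)=\frac{e^{-2\theta}\varpi(\sqrt{2\theta})}{\sqrt{2\theta}}\ge ce^{-B\theta},$$

for some constant $B$. The coefficient of $z^j$ in $q_i$ is $M_{ij}=\int\theta^{i+j}\mathsf m(\theta)\,d\theta/(i!\,j!)$. As quadratic forms on $\mathbb R^{n+1}$,

$$M\ge c\Big(\tbinom{i+j}{i}B^{-i-j-1}\Big)_{0\le i,j\le n}.$$

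The matrix $\binom{i+j}i$ equals $LL^\top$, where $L_{ij}=\binom ij$ and $(L^{-1})_{ij}=(-1)^{i-j}\binom ij$. Hence $\|M^{-1}\|\le C^n$. Take $q=\sum_i(M^{-1}\mathbf p)_iq_i$. ∎

**Lemma 5.3 (Approximate fixed points).** *There is $c_0>0$ such that for $1\le n\le c_0d$ there exists $\hat v_n=(\hat f,\hat a)\in\mathbb H$ with*

$$\|\hat v_n\|_{\mathbb H}\le C^n,\qquad J(\hat v_n)\le C^n\varepsilon_n^2,$$

*and*

$$|\hat F'-\kappa_\star|+|\hat a-\kappa_\star|\le C(h+z)\qquad\text{for }z\le c_0 .$$

*If $\kappa<1$, then also $\|\hat a-\kappa\|^2_{y\rho}\le C^n\varepsilon_n^2$.*

*Proof.* Substitute $a=F'=\kappa_\star+p(z)$ in (9). Since $\kappa_\star-\frac12\kappa_\star^2=\kappa-\frac12\kappa^2$, the residual becomes

$$\mathcal E(p)=(m+\kappa_\star z)p-hy\,\partial_zp+\frac\gamma2\int_0^zp-\frac12yp^2-r_0z,$$

where $r_0=\frac12(\kappa-\kappa_\star)(\kappa+\kappa_\star+\gamma)\ge0$.

On polynomials of degree at most $n$, use the norm $|p|_\varrho=\sum|p_j|\varrho^j$, and let $\Pi_n$ denote truncation to degree $n$. If $hn\le\varrho^2$, then $|h\partial_zp|_\varrho\le\varrho|p|_\varrho$. Consequently the map

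$$p\mapsto p-m^{-1}\Pi_n\mathcal E(p)$$

has Lipschitz constant at most $C\varrho$ on the ball $|p|_\varrho\le2r_0\varrho/m$, and it sends $0$ to $r_0z/m$. For a small fixed $\varrho$ it is a contraction of this ball. Its fixed point satisfies $\mathcal E(p)=O(z^{n+1})$ and $|p_j|\le C\varrho^{1-j}$.

The constant term of the equation reads $mp_0-\frac12p_0^2=hp_1$. Since $|p_0|\le m$ for small $\varrho$, we get $|p_0|\le Ch$. Hence $|p(z)|\le C(h+z)$ for $0\le z\le\varrho$. If $\kappa<1$, then $r_0=0$ and $p=0$.

By Lemma 5.2, choose $\hat a$ and $\hat f$ of norm at most $C^n$ whose Taylor polynomials of degree $n$ are $\kappa_\star+p$ and $\kappa_\star-\lambda+z^{-1}\int_0^zp$, respectively. Then $\hat a$ and $\hat F'=\lambda+\partial_z(z\hat f)$ both equal $\kappa_\star+p+O(z^{n+1})$, and $\hat{\mathcal R}=O(z^n)$. Lemma 5.1, Leibniz's rule and Taylor's theorem give, for $z\le\frac12$,

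$$|\hat{\mathcal R}|\le C^nz^n,\qquad |\hat a-\kappa_\star-p|+|\hat F'-\kappa_\star-p|\le C^nz^{n+1}.$$

This proves the pointwise claim for small $c_0$. The integral bounds follow from (13), using (10) on $z>\frac12$. ∎

**Lemma 5.4 (Boundary dynamics).** *Let $M>0$ and $d\ge d_0(M)$. Suppose that $\|v_t\|_{\mathbb H}\le M$ on $[0,t_1]$. Then, on that interval and for $z\le\frac12$,*

$$|F_t'-\kappa_\star|+|a_t-\kappa_\star|\le Ce^{-ct}+C_M(h+z).$$

*If $\kappa>1$, then also $a_t(0)\le\kappa-c$. The constants $c,C$ do not depend on $M$, and no constant depends on $t_1$.*

*Proof.* Put $P=1-F'(0)=1-\lambda-f(0)$ and $Y=1-a(0)$. By Lemma 5.1, $|F''|+|a'|\le C_Mh$ on $z\le\frac12$. It thus suffices to prove the claims at $z=0$. On $z\le\frac12$, equation (9) gives

$$\big|\mathcal R-\tfrac12(Y^2+m^2)+PY\big|\le C_Mh(1+s).$$

Let $k_i\in\mathcal H_i$ represent evaluation at $0$. By Lemmas 5.1 and 5.2, $\beta_i:=k_i(0)=\|k_i\|_i^2$ lies in $[c,C]$, and $|k_i-\beta_i|\le Chs$ on $z\le\frac12$. Test (11) with $(k_0,k_1)$ and use (10) on $z>\frac12$. This yields (6), with additive errors at most $C_Mh$. The rates $\omega'=\omega\beta_0$ and $\alpha'=\alpha\beta_1$ lie in a fixed compact subset of $(0,\infty)$. The initial values are $P=1-\lambda\ge-m$ and $Y=1$.

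First consider (6) without errors. It can be written as

$$\frac d{dt}(P+m)=\omega'\Big(\frac{(Y+m)^2}2-Y(P+m)\Big),\qquad \frac d{dt}(Y+m)=\alpha'\big((P+m)-(Y+m)\big). \tag{14}$$

Hence $P+m>0$ and $Y+m>0$ for all $t>0$. Direct differentiation shows that $I=\dot Y+\frac{\omega'}2(Y^2-m^2)$ satisfies $\dot I=-\alpha'I$. Therefore

$$\dot Y=\tfrac{\omega'}2(m^2-Y^2)+I(0)e^{-\alpha't}.$$

Together with $Y>-m$, this shows that $Y$ and $P=Y+\dot Y/\alpha'$ are bounded and that $Y$ tends to $m$ or $-m$. If $Y\to-m$, the first equation of (14) forces $P+m\to\infty$, a contradiction. Thus $(P,Y)\to(m,m)$.

Now let

$$\mathcal V=\frac{(P-m)^2}{\omega'}+\frac{m(Y-m)^2}{\alpha'}.$$

The quadratic part of $\frac12\dot{\mathcal V}$ is $-m[(P-m)^2-(P-m)(Y-m)+(Y-m)^2]$. So, on a small fixed set $\{\mathcal V\le c_1\}\subset\{Y>0\}$, the system with errors satisfies $\dot{\mathcal V}\le-c\mathcal V+C_Mh^2$.

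By compactness of the range of $(\alpha',\omega')$, all the error-free orbits lie in $\{\mathcal V<c_1/2\}$ at a common time $T_0$, and satisfy $Y+m\ge c$ until then. By Gronwall's inequality, the errors move the orbit by at most $C_Mh$ on $[0,T_0]$. It follows that

$$|P-m|+|Y-m|\le Ce^{-ct}+C_Mh,\qquad Y+m\ge c$$

on $[0,t_1]$. When $\kappa>1$, we have $Y+m=\kappa-a(0)$. ∎

Inequality (7) makes the linearized residual coercive only when $\kappa_\star<\frac12$. The next lemma provides a substitute for every $\kappa\ne1$.

**Lemma 5.5 (A weighted norm).** *Fix $n\ge2$. Let $\mathsf T\phi$ be the Taylor polynomial of $\phi$ in $s$ of degree less than $n$. Let $|\cdot|$ be the norm of $L^2(se^{-s}ds)$ on such polynomials, and set $\Lambda p=m(sp)'-(sp)''$. For $d\ge d_0(n)$ there is a self-adjoint operator $D$ on $\mathcal H_0$, with $I\le D\le C_nI$, such that*

$$|\mathsf TD\phi|\le C_n|\mathsf T\phi|,\qquad \int s\,(\mathsf TD\phi)(\Lambda\mathsf T\phi)\,\rho\ge\frac m4|\mathsf T\phi|^2\qquad\text{for all }\phi\in\mathcal H_0 .$$

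*Proof.* Let $\ell_0,\dots,\ell_{n-1}$ be the orthonormal polynomials for $se^{-s}ds$. Since

$$\Lambda s^j=m(j+1)s^j-j(j+1)s^{j-1},$$

the matrix of $\Lambda$ in this basis is upper triangular with diagonal entries $m(j+1)$. Put $D_0=\operatorname{diag}(B^{2j})$. The off-diagonal entries of $D_0^{1/2}\Lambda D_0^{-1/2}$ tend to zero as $B\to\infty$. We may therefore fix $B\ge1$ so that $\pi^\top D_0\Lambda\pi\ge\frac m2|\pi|^2$ for all $\pi\in\mathbb R^n$.

Let $\pi_j(\phi)$ be the coefficient of $\ell_j$ in $\mathsf T\phi$. Then

$$h^{-j}\pi_j(\phi)=\sum_{i=j}^{n-1}h^{i-j}\,\frac{\partial_z^i\phi(0)}{i!}\int_0^\infty s^{i+1}\ell_j(s)e^{-s}\,ds ,$$

and the integral with $i=j$ is nonzero. By Lemmas 5.1 and 5.2, the map $\phi\mapsto(h^{-j}\pi_j(\phi))_{j<n}$ is bounded and has a bounded right inverse, uniformly in $d$. The Gram–Schmidt process thus gives orthonormal $e_0,\dots,e_{n-1}\in\mathcal H_0$ and a lower triangular matrix $L$ with

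$$h^{-j}\pi_j(\phi)=\sum_{i\le j}L_{ji}\langle e_i,\phi\rangle_0,\qquad \|L\|+\|L^{-1}\|\le C_n .$$

Define $De_j=B^{2j}e_j$, and let $D$ be the identity on the orthogonal complement of these vectors. With $\Sigma=\operatorname{diag}(h^j)$,

$$\pi(D\phi)=\Sigma\,(LD_0L^{-1})\,\Sigma^{-1}\pi(\phi).$$

The matrix $LD_0L^{-1}$ is lower triangular with diagonal $D_0$, and conjugation by $\Sigma$ multiplies its $(j,i)$ entry by $h^{j-i}$. Hence $\pi(D\phi)=(D_0+O(h))\pi(\phi)$. Replacing $e^{-s}$ by $\rho$ in the integral costs a further $O(h)|\mathsf T\phi|^2$. Both claims follow. ∎

For the next lemma, assume $m>\frac12$, so that

$$\nu:=1-2\max(\kappa_\star,0)\in(0,1].$$

In this case we equip $\mathbb H$ with the equivalent norm $\|(\phi,\psi)\|^2_{\mathbb H}=\|\phi\|_0^2/\omega+\nu\|\psi\|_1^2/\alpha$. For $\delta\in(0,\frac12]$, set $\chi=e^{-\delta d/4}$ and define the convex set

$$\mathcal C=\Big\{v:\ \|v\|_{\mathbb H}\le e^{\delta d/8},\quad |F'-\kappa_\star|+|a-\kappa_\star|\le\frac\nu{12}\ \text{ for }z\le\delta\Big\}.$$

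For $\xi=(\phi,\psi)$ and $G=s\phi$, put

$$[\xi]^2=\|G'\|^2_{y\rho}+\|\psi\|^2_{y\rho},\qquad \|\xi\|_*^2=[\xi]^2+\chi\|\xi\|^2_{\mathbb H}.$$

**Lemma 5.6 (Stability).** *Let $m>\frac12$ and $d\ge d_0(\delta)$. Suppose that $\hat v\in\mathcal C$, that $v_t\in\mathcal C$ on $[t_0,t_0+\tau]$, and that $\chi\tau\le1$. Then*

$$\|v_{t_0+\tau}-\hat v\|^2_{\mathbb H}+\tau\|v_{t_0+\tau}-\hat v\|_*^2\le CK,\qquad K:=\|v_{t_0}-\hat v\|_{\mathbb H}^2+\tau J(\hat v),$$

*where $C$ does not depend on $\delta$.*

*Proof.* Equation (11) reads $\langle\dot v,\xi\rangle_{\mathbb H}=-\mathcal F(v)[\xi]$, where

$$\mathcal F(v)[\xi]=\int G\mathcal R\,\rho+\nu\int(a-F')\psi\,y\rho .$$

By (7), $|\mathcal F(\hat v)[\xi]|\le CJ(\hat v)^{1/2}\|\xi\|_*$. Differentiating in the direction $\xi$ and integrating by parts gives

$$\begin{aligned}\mathcal F'(v)[\xi,\tilde\xi]={}&\int\big(G'\tilde G'-\kappa_\star G'\tilde G+\nu(\psi-G')\tilde\psi\big)y\rho+\frac{\gamma h}2\int G\tilde G\rho\\&+\int\tilde G\big((\kappa_\star-a)G'+(a-F')\psi\big)y\rho .\end{aligned}$$

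By (7), the first line is at most $C[\xi][\tilde\xi]$ in absolute value, and it is at least $\frac\nu2[\xi]^2$ when $\tilde\xi=\xi$.

Now let $v\in\mathcal C$. By (7), the region $z\le\delta$ contributes at most $\frac\nu4[\xi][\tilde\xi]$ to the absolute value of the second line. By (10), the region $z>\delta$ contributes at most

$$Cd^2e^{\delta d/8}e^{-\delta d/2}\|\xi\|_{\mathbb H}\|\tilde\xi\|_{\mathbb H}\le\chi\|\xi\|_{\mathbb H}\|\tilde\xi\|_{\mathbb H}.$$

Thus, on $\mathcal C$,

$$\mathcal F'(v)[\xi,\xi]\ge\tfrac\nu4\|\xi\|_*^2-2\chi\|\xi\|^2_{\mathbb H},\qquad |\mathcal F'(v)[\xi,\tilde\xi]|\le C\|\xi\|_*\|\tilde\xi\|_* . \tag{15}$$

Take $\xi=v_t-\hat v$. Integrating (15) along the segment from $\hat v$ to $v_t$ yields

$$\langle\dot v,\xi\rangle_{\mathbb H}\le-\tfrac\nu8\|\xi\|_*^2+2\chi\|\xi\|_{\mathbb H}^2+CJ(\hat v). \tag{16}$$

Gronwall's inequality gives $\sup\|\xi\|_{\mathbb H}^2+\int\|\xi\|_*^2\,dt\le CK$ over $[t_0,t_0+\tau]$.

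Next let $\Gamma=\|\dot v\|^2_{\mathbb H}$. By (15),

$$\dot\Gamma=-2\mathcal F'(v)[\dot v,\dot v]\le-\tfrac\nu2\|\dot v\|_*^2+4\chi\Gamma,\qquad \Gamma=-\mathcal F(v)[\dot v]\le C\big(\|\xi\|_*+J(\hat v)^{1/2}\big)\|\dot v\|_* .$$

Young's inequality then gives

$$\frac d{dt}\big((t-t_0)^2\Gamma\big)\le C\big(\|\xi\|_*^2+J(\hat v)\big)+4\chi(t-t_0)^2\Gamma .$$

Hence $\Gamma(t_0+\tau)\le CK/\tau^2$. At that time $|\langle\dot v,\xi\rangle_{\mathbb H}|\le CK/\tau$, so (16) gives $\|\xi\|_*^2\le CK/\tau$. ∎

**Lemma 5.7 (Extrapolation from the boundary layer).** *Let $1\le n\le d/4$. Suppose that $\|q\|_{y\rho}\le\varepsilon$, and that $|\partial_z^{n+1}q|\le B(n+1)!$ on $z\le\frac12$. Then, on $z\le\frac12$,*

$$|q|+|q'|\le C^n(\varepsilon+B\varepsilon_{n+1})(1+s/n)^n+Bz^{n+1}.$$

*Proof.* Let $p$ be the Taylor polynomial of $q$ of degree $n$, as a function of $s$. Then

$$|q-p|\le Bz^{n+1},\qquad |q'-p'|\le B(n+1)hz^n\le B\varepsilon_{n+1}(s/n)^n .$$

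On $0\le s\le n$ we have $y\rho\ge e^{-2n}$. So the polynomial $\theta\mapsto p(n\theta)$ has $L^2(0,1)$ norm at most $e^n\varepsilon+B\varepsilon_{n+1}$.

The coefficients of the $j$th shifted Legendre polynomial have absolute sum at most $6^j$. Expanding in these polynomials shows that the coefficients of $\theta\mapsto p(n\theta)$ have absolute sum at most $C^n(\varepsilon+B\varepsilon_{n+1})$. This bounds $|p|+|p'|$ as required. ∎

### 5.3 Proofs of the main results

**Proof of Theorem 3.3.** Fix an integer $n\ge2$ with $2n>k$. In this proof, constants may depend on $n$. Take $\hat v=\hat v_n$ from Lemma 5.3 and $D$ from Lemma 5.5. Write $v_t-\hat v=(\phi,\psi)$, and set

$$\Xi=|\mathsf T\phi|+|\mathsf T\psi| .$$

Suppose that $\|v_t\|_{\mathbb H}\le M$ on $[0,t_1]$, where $t_1\le d^k$. We will improve this to a bound independent of $M$.

Lemmas 5.3 and 5.4 bound the constant coefficients of $\mathsf T\phi$ and $\mathsf T\psi$. By Lemma 5.1, the other coefficients are at most $C_Mh$. Hence

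$$\Xi\le Ce^{-ct}+C_Mh . \tag{17}$$

In particular $\Xi\le C$ for $d\ge d_0(M)$.

On $z\le\frac12$, replacing $\phi$, $\psi$ or $D\phi$ by its Taylor polynomial produces an error which, with its first two derivatives, is at most $C_Mh^n(1+s)^n$. By (10), the region $z>\frac12$ contributes at most $C_Mh^{2n}$ to each integral below.

On $z\le\frac12$ we also have $|1-y\hat a-m|+|\hat a-\hat F'|\le Ch(1+s)$. Since $J(\hat v)\le Ch^{2n}$, identity (12) gives

$$\|\mathcal R-\Lambda\mathsf T\phi\|_\rho\le C(h+\Xi)\Xi+C_Mh^n . \tag{18}$$

Test (11) with $(D\phi,\psi)$. By Lemma 5.5 and (18),

$$\frac1{2\omega}\frac d{dt}\langle D\phi,\phi\rangle_0\le-\frac m4|\mathsf T\phi|^2+C(h+\Xi)\Xi^2+C_Mh^n(\Xi+h^n).$$

Since $a-F'=\psi-G'+\hat a-\hat F'$, we also have

$$\frac1{2\alpha}\frac d{dt}\|\psi\|_1^2\le-c|\mathsf T\psi|^2+C|\mathsf T\phi|^2+C_Mh^{2n}.$$

Let $E=\frac1{2\omega}\langle D\phi,\phi\rangle_0+\frac{c_2}{2\alpha}\|\psi\|_1^2$, where $c_2>0$ is small and independent of $M$. By (17), $(h+\Xi)\Xi^2\le C_Mh\,\Xi^2+Ce^{-ct}$. For $d\ge d_0(M)$, we obtain

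$$\dot E\le-c\,\Xi^2+Ce^{-ct}+C_Mh^{2n}.$$

We have $E(0)\le C$ and $h^{2n}d^k\to0$. Therefore

$$\sup_{t\le t_1}\|v_t\|_{\mathbb H}+\int_0^{t_1}\Xi^2\,dt\le C_*,$$

with $C_*$ independent of $M$. Choose $M=2C_*$. By continuity, the solution exists and obeys this bound on all of $[0,d^k]$.

Lemma 5.4 now gives (5). Integrating (5), and using (10) on $z>\frac12$, gives (4). Finally, (18) and the expression for $a-F'$ show that $J(v_t)\le C\Xi^2+Ch^{2n}$. When $\kappa<1$, the last claim of Lemma 5.3 gives the same bound for $\|U_t-u^*\|^2_{L^2(\mu)}$. The two integral bounds follow. ∎

**Proof of Theorem 3.4.** We will choose a small $\delta>0$ and then a small $\iota>0$. The constants $C,C_1,C_2$ below depend on neither. Set

$$n_1=\lfloor\iota d\rfloor,\qquad T_1=\varepsilon_{n_1}^{-2}=\exp\Big(\big(2\iota\log\tfrac1{2\iota}+o(1)\big)d\Big).$$

For such choices, $\chi T_1\le1$, and Lemma 5.3 gives $\hat v_n\in\mathcal C$ for every $n\le n_1$. The proof of Theorem 3.3 with $k=2$ shows that, on $[d,d^2]$, the state $v_t$ has norm at most $C$ and lies in the interior of $\mathcal C$.

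Let $t\in[d^2,T_1]$, and suppose that the solution stays in $\mathcal C$ on $[d,t]$. Choose $1\le n<n_1$ with

$$\varepsilon_{n+1}\le t^{-1/2}\le\varepsilon_n .$$

Apply Lemma 5.6 with $t_0=d$, $\tau=t-d\ge t/2$ and $\hat v=\hat v_{n+1}$. By Lemma 5.3, $K\le C^n(1+t\varepsilon_{n+1}^2)\le C^n$. Hence

$$\|v_t-\hat v\|_{\mathbb H}\le C^n,\qquad \|G'\|_{y\rho}+\|\psi\|_{y\rho}\le C^nt^{-1/2}. \tag{19}$$

By Lemma 5.1, we may apply Lemma 5.7 with $B=C^n$ to $G'=\partial_z(z\phi)$ and to $\psi$. On $z\le\frac12$, this gives

$$|G'|+|G''|+|\psi|\le C^nt^{-1/2}(1+s/n)^n+C^nz^{n+1}. \tag{20}$$

Because $t^{-1/2}\le(hn)^n$, the right side is at most $(C_1(hn+z))^n$.

Choose $\delta$ and $\iota$ so that $C_1(2\iota+\delta)\le\frac12$. For $z\le\delta$,

$$\big(C_1(hn+z)\big)^n\le C_1(hn+z)\,2^{1-n}\le C_1(h+z).$$

Combining this with Lemma 5.3 and (19), we find

$$|F_t'-\kappa_\star|+|a_t-\kappa_\star|\le C_2(h+z)\quad\text{for }z\le\delta,\qquad \|v_t\|_{\mathbb H}\le C^{n_1}. \tag{21}$$

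Take $\delta$ so small that $2C_2\delta<\nu/12$, and then $\iota$ so small that $C^{n_1}<e^{\delta d/8}$. Now (21) places $v_t$ in the interior of $\mathcal C$. By continuity, the solution exists and satisfies (21) on all of $[d^2,T_1]$.

Together with Theorem 3.3, this proves (5) for $z\le\delta$. By (10), the region $z>\delta$ adds at most $C\sqrt d\,e^{\delta d/8}e^{-\delta d/4}$ to the left side of (4). So (4) holds as well.

It remains to bound $J$. Since $z^{n+1}\le t^{-1/2}(s/n)^{n+1}$, the right side of (20) is at most

$$C^nt^{-1/2}(1+s/n)^{n+1}.$$

Integration gives the same bound for $h|G|$. On $z\le\frac12$, Lemma 5.1 bounds $a$, $\hat a$, $\hat F'$ and $\psi$ by $C^n$. By (12), a bound of the displayed form therefore holds for $|\mathcal R-\hat{\mathcal R}|+|\psi-G'|$.

We have $\int_0^\infty(1+s/n)^{2n+2}e^{-s/2}\,ds\le C^n$. Using (10) and (13) on $z>\frac12$, and Lemma 5.3 for $J(\hat v)$, we obtain $J(v_t)\le C^n/t$. Finally, $t\ge(hn)^{-2n}\ge(2\iota)^{-2n}$, so $C^n\le t^{1-\vartheta}$ when $\iota$ is small. ∎

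**Proof of Corollary 4.1.** Here $\kappa-\kappa_\star=2(\kappa-1)$. The actor formula in part 2 follows from (4). For the critic, $Q_t-V=(\kappa s-F_t)/d$, so (7) and (4) give $\|Q_t-V\|\le C/d$, while $\|V\|\to\kappa/2$.

Part 1 follows from part 2 when $t\ge d$. For $t\le d$, Lemmas 5.4 and 5.1 give $\kappa-a_t\ge c-Cz$ on $z\le\frac12$, which suffices.

For part 3, use (5) to choose $\delta'$ such that $|U_t-u^*|\ge c$ and $|U_t|\le C$ on $z\le2\delta'$. While the state lies in that shell, $|X_\tau|^2$ has bounded drift, and its martingale part has quadratic variation at most $8\tau/d$. Started from $z=\delta'$, it therefore stays in $0<z<2\delta'$ for a fixed positive time with probability at least $\frac12$. Identity (3) completes the proof. ∎
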